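# Explaining Multivariate Decision Trees: Tractable Languages over Arbitrary Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carbonnel, Cooper, Hebrard, Morales and Marques-Silva described the boolean constraint languages, and their threshold generalisations, for which explanations of multivariate decision trees can be verified in polynomial time. They left open the description of all tractable finite-domain languages closed under complement. We give such a description. Over any finite domain, every relation of a tractable language is a list of unary tests ending in a linear equation modulo 2 or in one of two kinds of formula on at most four features. A language of such relations is tractable exactly when its restrictions to five features share a ternary weak near-unanimity polymorphism. When all unary splits are allowed, this last condition reduces to four combinatorial rules on pairs and triples of values. All remaining cases are coNP-complete.

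## 1 Background

A multivariate decision tree (MDT) branches at each node on a constraint that may involve several features. Let all features range over a finite domain $D$, and let $\mathcal L$ be a *language*, that is, a set of relations on $D$. An $\mathcal L$-DT is an MDT whose constraints use relations of $\mathcal L$. The two branches of a node carry a relation and its negation, so the languages of interest are closed under complement.

**Definition 1.** A set $X$ of features is a *weak abductive explanation* (weak AXp) of a decision $\kappa(\mathbf v)=c$ if every vector equal to $\mathbf v$ on $X$ also receives class $c$. The problem wAXpDT($\mathcal L$) asks whether this holds for a given $\mathcal L$-DT, vector $\mathbf v$ and set $X$.

When this problem is in P, a subset-minimal explanation can be found in polynomial time. Carbonnel et al. [7] prove two dichotomies for it. Over the boolean domain, the tractable languages consist of star-nested Horn formulas, star-nested anti-Horn formulas, single linear equations, or square 2CNFs [7, Theorem 7]. Over larger ordered domains, they classify the languages that consist of all unary relations together with the relations obtained by substituting thresholds $x\ge a$ into a boolean language [7, Theorem 8]. They leave general finite-domain languages open, as regards both an algebraic criterion and an explicit description.

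Our description uses the following formulas. A *literal* is any unary condition $x_i\in S$ with $S\subseteq D$, and $[P]$ is the truth value of $P$.

**Definition 2.** A *core* is a formula of one of three kinds.

1. A *linear* core is a sum modulo 2 of a constant and of literals on distinct features.
2. A *square* is $(\ell_1\vee\ell_2)\wedge(\ell_3\vee\ell_4)$ or its negation, for literals on four distinct features.
3. A *ladder* is given by distinct features $x,y$, maps $p,q:D\to\{0,\dots,k\}$ with $k\ge1$, and literals $\alpha,\beta$ on features other than $x,y$ (possibly the same one). Its value is
$$\begin{cases}\alpha&\text{if }p(x)=q(y)=k,\\ \beta&\text{if }p(x)=q(y)=0,\\ [p(x)\ge q(y)]&\text{otherwise.}\end{cases}$$

A *cascade* is a relation of the form
$$\text{if }\gamma_1\text{ then }c_1,\ \text{else if }\gamma_2\text{ then }c_2,\ \dots,\ \text{else if }\gamma_r\text{ then }c_r,\ \text{else }\psi ,$$
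where $r\ge0$, the *guards* $\gamma_j$ are literals, the $c_j$ are truth values and $\psi$ is a core.

**Example 1.** On $D=\{0,1,2\}$, the relation
$$(x\ge2\vee y\ge2)\wedge(x\ge1\vee z\ge1)\wedge(y\ge1\vee z\ge1)$$
is the ladder with $p=(0,1,3)$, $q=(3,2,0)$ and $\alpha=\beta=[z\ge1]$. It and its complement are closed under the median, so they form a tractable language. It needs five thresholds, so it is not a generalised square 2CNF in the sense of [7]. It is closed under neither min nor max, so it is not generalised star-nested.

We prove the following for every finite domain, assuming P ≠ NP.

- A finite language closed under complement is tractable iff all its relations are cascades and their restrictions to five features have a common ternary weak near-unanimity polymorphism (Theorem 5). No cascade can be omitted from this description (Proposition 4).
- If the language contains all unary relations, it is tractable iff all its relations are cascades and the pairs of values can be labelled according to four explicit rules (Theorem 6). This covers every language in the two dichotomies of [7].

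The bare existence of a dichotomy follows quickly from the theorem of Bulatov [5] and Zhuk [12], as Section 2 shows. Our contribution is the description of the tractable side. Lists of unary tests are Rivest's 1-decision lists [11], and Eiter, Ibaraki and Makino [8] identified them, up to renaming, with the boolean Horn functions whose complement is Horn. Section 3 uses the absorption theory of Barto and Kozik [2] in the setting of minimal Taylor algebras [1]. The three kinds of pair in Section 4 come from Bulatov's dichotomy for conservative CSPs [4]. There they are defined by the existence of polymorphisms, whereas our rules are read directly from the relations.

## 2 Tractable Finite-Domain Languages: The Algebraic Approach

We identify a relation with its indicator function, and call the value of this function the *colour* of a tuple. A *section* of a relation is the set of values of one argument that make it true when all other arguments are fixed. An operation is a *polymorphism* of $\mathcal L$ if each relation of $\mathcal L$ is closed under its componentwise application. A *weak near-unanimity operation* (WNU) is an operation $w$ of arity at least 3 satisfying
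$$w(x,\dots,x)=x,\qquad w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y).$$
As in [7], $Asst$ denotes the constraints $x_i=a$.

**Theorem 1** ([5, 12], with hardness from [6, 10])**.** *For a finite language $\mathcal L$, the problem CSP($\mathcal L\cup Asst$) is in P if $\mathcal L$ has a WNU polymorphism, and is NP-complete otherwise.*

We also use the following result. About 3-affine algebras we need only the two facts stated in it.

**Lemma 1** (Zhuk [13, Section 3.5, Lemmas 4.3 and 4.5])**.** *If a finite idempotent algebra has a WNU term but no ternary one, then some subalgebra has a homomorphism onto a 3-affine algebra with more than one element. The size of a 3-affine algebra is a power of 3, and its subalgebras with more than one element are 3-affine.*

**Lemma 2.** *If $\mathcal L$ is closed under complement and has a WNU polymorphism $f$, then it has a ternary one.*

*Proof.* Call two values equivalent if they belong to the same sections of relations of $\mathcal L$. Let $\rho:D\to D'$ send each value to a fixed representative of its class. Changing one argument at a time shows that $R(t)=R(\rho(t))$ for $R\in\mathcal L$. Hence $\rho\circ f$ is a WNU on $D'$ that preserves the relations restricted to $D'$. In the algebra $(D';\rho\circ f)$, sections and their complements are subalgebras, and any two elements are separated by a section.

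Suppose that this algebra has no ternary WNU term, and take a smallest subalgebra $E$ as in Lemma 1. Some section splits $E$ into two smaller subalgebras. The image of $E$ has at least three elements, so the image of one of the parts has at least two. That image is 3-affine, contrary to the choice of $E$.

So there is a ternary WNU term $w'$. Put $w(a,a,a)=a$, and $w(a,b,c)=w'(\rho(a),\rho(b),\rho(c))$ on all other triples. Then $w$ is a WNU. It preserves $\mathcal L$ because $\rho(w(a,b,c))=w'(\rho(a),\rho(b),\rho(c))$ on all triples. □

**Theorem 2.** *Let $\mathcal L$ be finite and closed under complement. Then wAXpDT($\mathcal L$) is in P if $\mathcal L$ has a ternary WNU polymorphism, and is coNP-complete otherwise.*

*Proof.* A set $X$ fails to be a weak AXp iff the assignments of $\mathbf v$ on $X$ are consistent with the path to some leaf of another class. This is one instance of CSP($\mathcal L\cup Asst$) per leaf [7, Proposition 1]. Both upper bounds follow.

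If there is no ternary WNU polymorphism, CSP($\mathcal L\cup Asst$) is NP-complete by Lemma 2 and Theorem 1. We add assignments to the reduction of [7, Theorem 2]. Take an instance with constraints $C_1,\dots,C_e$ from $\mathcal L$ and assignments on a set $X$. If the assignments conflict, it is unsatisfiable. Otherwise extend them to a vector $\mathbf v$. If $\mathbf v$ satisfies all the $C_j$, the instance is satisfiable. In the remaining case, build the tree that tests the $C_j$ in turn and returns 0 iff all of them hold. Then $X$ is a weak AXp of the decision on $\mathbf v$ iff the instance is unsatisfiable. □

The ternary WNUs on $\{0,1\}$ are min, max, majority (maj) and minority, so the boolean case is [7, Theorem 2].

## 3 Characterisation of Tractable Finite-Domain Languages

A *box* is a product $B=B_1\times\dots\times B_n$ of non-empty sets. We write $B_{-i}$ for the product without $B_i$, and $\mathrm{pr}_i,\mathrm{pr}_{-i}$ for the two projections. A value $a\in B_i$ is *decisive* for $\varphi:B\to\{0,1\}$ if $\varphi$ is constant on the tuples with $x_i=a$. For a colour $c$, put $\bar c=1-c$.

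Decisive values will give the guards, so the main task is to describe functions that have none. In Sections 3.1–3.3 we fix a ternary WNU $w$ and a function $\varphi$ on a box $B$, and we assume:

- each $B_i$ and both sets $R_c=\varphi^{-1}(c)$ are closed under $w$;
- no value is decisive, that is, $\mathrm{pr}_iR_c=B_i$ for all $i$ and $c$.

Join $a,a'\in B_i$ when $(a,s),(a',s)\in R_c$ for some $s\in B_{-i}$. We say that $R_c$ is *connected at $i$* if this graph on $B_i$ is connected.

### 3.1 Linear Equations

**Lemma 3.** *If neither $R_0$ nor $R_1$ is connected at some coordinate $i$, then $\varphi$ is linear.*

*Proof.* View $R_0,R_1$ as complementary bipartite graphs between $B_i$ and $B_{-i}$. No $s\in B_{-i}$ is joined to all of $B_i$ in one colour. Thus both graphs are disconnected and have no isolated vertex. Let a component of $R_1$ have sides $P,Q$, with complements $P',Q'$. All four sets are non-empty, and $R_0$ contains $P\times Q'$ and $P'\times Q$. Any further edge would connect $R_0$. Hence $\varphi(a,s)=h(a)\oplus\psi(s)$ with $h$ and $\psi$ non-constant.

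Choose $u_0,u_1$ with $h(u_c)=c$, and put $W(c_1,c_2,c_3)=h(w(u_{c_1},u_{c_2},u_{c_3}))$. This function is symmetric, and $W(c,c,c)=c$. Applying $w$ to three tuples $(u_{\psi(s_j)},s_j)\in R_0$ gives
$$\psi(w(s_1,s_2,s_3))=W(\psi(s_1),\psi(s_2),\psi(s_3)).$$
Applying it to the tuples $(u_{1-\psi(s_j)},s_j)\in R_1$ then gives $W(0,0,1)\ne W(1,1,0)$.

Now write an argument of $\psi$ as $(b,t)$, where $b$ is any one coordinate. Suppose that $\psi$ equals $c$ at $(b,t)$ and $\bar c$ at $(b,t'),(b',t),(b',t')$. The WNU identities give
$$w((b',t'),(b',t'),(b,t))=w((b',t),(b',t'),(b,t')),$$
$$w((b,t),(b,t),(b',t'))=w((b,t'),(b,t),(b',t)).$$
The first yields $W(\bar c,\bar c,c)=\bar c$. The second yields $W(c,c,\bar c)=W(\bar c,c,\bar c)=\bar c$, a contradiction. So any four such values of $\psi$ have even sum. By induction on the number of coordinates, $\psi$ is a sum of unary functions. □

### 3.2 Reduction to the Majority Operation

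Given a ternary term $m$, we say that a non-empty subalgebra $S$ of an algebra $T$ *absorbs* $T$ if $m(a,b,c)\in S$ whenever $a,b,c\in T$ and at least two of the three arguments lie in $S$. A binary relation is *linked* if it is connected as a bipartite graph on the whole of its two sides. We collect the known results that we need.

**Theorem 3** ([1, 2, 3, 13])**.** *There is an algebra $\mathbf A$ on $D$, whose operations are terms in $w$, and a ternary term $m$ of $\mathbf A$, such that the following hold for every subalgebra $T$ of a finite power of $\mathbf A$.*

*(a) If $S'$ absorbs $S$ and $S$ absorbs $T$, then $S'$ absorbs $T$.*

*(b) If $T^2$ has a proper linked subalgebra, then $T$ has a proper absorbing subalgebra.*

Here $\mathbf A$ is a minimal Taylor reduct of $(D;w)$, and every such $T$ is again minimal Taylor [1, Propositions 5.2 and 5.4]. One term $m$ witnesses all ternary absorptions in all these algebras ([1, Theorem 5.23], [3, Corollary 16]), so our notion is ternary absorption. Ternary absorbing subalgebras of minimal Taylor algebras are central by [1, Theorem 5.10]. Centrality is transitive and implies ternary absorption [13, Section 3.2], which gives (a). Part (b) is the ternary form of the Absorption Theorem of [2] (Corollary 4.5 in the first arXiv version of [1]).

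Call an absorbing subalgebra *minimal* if it has no proper absorbing subalgebra. We use these elementary facts.

- Every absorbing subalgebra contains a minimal one, by (a).
- If $S$ absorbs $T$ and meets a subalgebra $T'$, then $S\cap T'$ absorbs $T'$. Non-empty intersections of absorbing subalgebras absorb.
- Absorption passes to images and preimages under surjective homomorphisms. Hence images of minimal subalgebras are minimal.
- The minimal subalgebras of a product are the products of minimal subalgebras, which we call *minimal boxes*. Indeed, an absorbing subalgebra of a minimal box contains every axis-parallel line that it meets, so it is the whole box. Conversely, a minimal subalgebra absorbs the product of its projections, so it equals that product.

**Lemma 4.** *If $R_c$ is connected at $i$ and $M$ is minimal in $R_c$, then $M=\mathrm{pr}_iM\times\mathrm{pr}_{-i}M$.*

*Proof.* Put $C=\mathrm{pr}_iM$ and $E=\mathrm{pr}_{-i}M$. Neither $C^2$ nor $C\times E$ has a proper absorbing subalgebra. Define a graph on $C$ from $M$ in the way that the graph on $B_i$ was defined from $R_c$. Both graphs have a loop at every vertex. Let $\theta\subseteq C^2$ be the subalgebra of pairs joined by a walk of length $|D|$ in the graph of $M$.

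Every pair in $C^2$ is joined by a walk of this length in the graph of $R_c$. Applying $m$ to one such walk and two walks of $M$, in any order, gives a walk of $M$. So $\theta$ absorbs $C^2$ and therefore equals it. Thus $M\subseteq C\times E$ is linked. It follows that
$$\{((a,s),(a',s')) : (a,s'),(a',s)\in M\}$$
is a linked subalgebra of $(C\times E)^2$. By (b) it is not proper, so $M=C\times E$. □

**Lemma 5.** *If at every coordinate at least one of $R_0,R_1$ is connected, then $\varphi$ is constant on every minimal box.*

*Proof.* It suffices to find a colour $c$ such that every minimal subalgebra $M$ of $R_c$ is a minimal box. For if a minimal box meets $R_c$, the intersection absorbs $R_c$. It then contains such an $M$, which must be the whole box.

The sets $\mathrm{pr}_iM$ are minimal in $B_i$. If $R_0$ is connected at every coordinate, Lemma 4 shows that $c=0$ works. Otherwise $R_0$ is not connected at some $i$. Then $R_1$ is connected at $i$. Also $R_0$ contains no set $B_i\times\{s\}$, so $\mathrm{pr}_{-i}R_1=B_{-i}$. For $M$ minimal in $R_1$, the set $\mathrm{pr}_{-i}M$ is therefore a minimal box of $B_{-i}$. Lemma 4 shows that $c=1$ works. □

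Let $\mathcal H_i$ be the family of sets $H$ such that both $H$ and $B_i\setminus H$ absorb $B_i$. Encode $a\in B_i$ by the bit vector $h_i(a)=([a\in H])_{H\in\mathcal H_i}$. Then $h_i$ carries $m$ to bitwise majority.

**Proposition 1.** *Under the hypothesis of Lemma 5, $\varphi(x)$ depends only on $h_1(x_1),\dots,h_n(x_n)$.*

*Proof.* Let $P=\prod P_i$, where each $P_i$ is a non-empty fibre of $h_i$. Then $P$ absorbs $B$. If colour $c$ occurs on $P$, then $P\cap R_c$ contains a minimal subalgebra of $R_c$. The product of its projections is a minimal box inside $P$, and this box has colour $c$ by Lemma 5.

Suppose that both colours occur on $P$, and pass from one of these boxes to the other by exchanging one factor at a time. We find a coordinate $i$, minimal $C_0,C_1\subseteq P_i$ and a minimal box $E$ of $B_{-i}$ such that $C_c\times E$ has colour $c$. The sets $H_c=\mathrm{pr}_i(R_c\cap(B_i\times E))$ absorb $B_i$ and cover it. If they met, their intersection would contain a minimal $C$, and both colours would occur on $C\times E$, contrary to Lemma 5. So $H_0\in\mathcal H_i$. But $H_0$ separates $C_0$ from $C_1$, which lie in one fibre of $h_i$. □

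### 3.3 Squares and Ladders

By Lemma 3 and Proposition 1, we may now replace each $B_i$ by $h_i(B_i)$. So we assume that values are bit vectors, and that the $B_i$, $R_0$ and $R_1$ are closed under bitwise majority. There is still no decisive value. Literals and the maps $p,q$ pull back along the $h_i$.

A *half* is a non-empty proper subset of some $B_i$ obtained by fixing one bit. A *$c$-term* is a conjunction of two halves, on distinct features, on which $\varphi$ is constantly $c$. Majority-closed boolean relations are conjunctions of 2-clauses [9]. We use four facts, of which the third extends [7, Lemma 3].

**(F1)** *Every tuple of colour $c$ satisfies a $c$-term.* It violates a 2-clause that holds on $R_{\bar c}$. The negation of this clause constrains two features, since no value is decisive.

**(F2)** *If some halves cover $B_i$, then two of them do.* Apply the description by 2-clauses to the projection of $B_i$ on the bits concerned.

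**(F3)** *A 0-term and a 1-term have disjoint halves on some common feature.* Otherwise some tuple would satisfy both.

**(F4)** *If $\varphi(a,s)=\varphi(a',s)=c$, then $\varphi(\mathrm{maj}(a,a',a''),s)=c$ for all $a''\in B_i$.* Take the majority with any tuple $(a'',s'')$ of colour $c$.

A *crossing* consists of values $a_0,a_1$ of a feature $x$ and values $b_0,b_1$ of another feature $y$ such that $\varphi=i\oplus j$ whenever $x=a_i$ and $y=b_j$.

**Lemma 6.** *If there is a crossing, then $\varphi$ is linear.*

*Proof.* Put $\hat a=\mathrm{maj}(a_0,a_1,a)$ and $\hat b=\mathrm{maj}(b_0,b_1,b)$. Let $(a,b,s)$ have colour $c$, where $s$ lists the other features. For any $s'$, its majority with $(a_0,b_c,s')$ and $(a_1,b_{\bar c},s')$ is $(\hat a,\hat b,s')$, which therefore has colour $c$. So $\varphi$ depends only on $x,y$, and $\varphi(a,b)=\varphi(\hat a,\hat b)=\varphi(a,\hat b)$.

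If $\varphi(a,b_0)=\varphi(a,b_1)$, then (F4) would make $a$ decisive. So these colours differ, and likewise $\varphi(a_0,b)\neq\varphi(a_1,b)$. Put $i=\varphi(a,b_0)$ and $j=\varphi(a_0,b)$. The tuples $(a,b_j)$, $(a_i,b)$ and $(a_{1-i},b_{1-j})$ have colour $i\oplus j$, and their majority is $(\hat a,\hat b)$. Hence $\varphi(a,b)=\varphi(a,b_0)\oplus\varphi(a_0,b)$. □

**Lemma 7.** *If all terms of one colour involve a common feature $x$, then there is a crossing.*

*Proof.* Let the colour be 1. By (F1) and (F2) there are 1-terms $H\wedge K$ and $H'\wedge K'$ such that $H,H'$ cover the domain of $x$. Then $K\wedge K'$ implies $\varphi$. As no 1-term avoids $x$, the halves $K,K'$ lie on one feature $y$. A 0-term cannot be disjoint from both $H$ and $H'$ on $x$, so by (F3) it involves $y$.

By the same argument there are 0-terms $E\wedge L$ and $E'\wedge L'$ such that $L,L'$ cover the domain of $y$ and $E,E'$ lie on one feature. We may assume that $K$ meets $L$. Four successive applications of (F3) show that $E$ lies on $x$ and $E\subseteq H'$, then that $K'\subseteq L'$, then that $E'\subseteq H$, and finally that $K\subseteq L$. Any $a_0\in E$, $a_1\in E'$, $b_0\in K$ and $b_1\in K'$ form a crossing. □

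Let $G_c$ be the graph whose edges are the pairs of features that carry a $c$-term.

**Lemma 8.** *Suppose that $G_1=\{xy,xz,yz'\}$ and $G_0=\{xy,xz',yz\}$, where the features are distinct except that $z=z'$ is allowed. Let $X_c$ be the union of the $x$-halves of the $c$-terms avoiding $y$, and $Y_c$ the union of the $y$-halves of the $c$-terms avoiding $x$. If $X_0\cap X_1=Y_0\cap Y_1=\emptyset$, then $\varphi$ is a ladder.*

*Proof.* Fix $x=a$ and $y=b$. If $a\in X_c$ or $b\in Y_c$, then colour $c$ remains possible. If both colours remain possible, then no term on $xy$ is satisfied. By (F1), both colours therefore remain possible exactly when $(a,b)$ lies in $X_1\times Y_0$ or in $X_0\times Y_1$.

On $X_1\times Y_0$, only 1-terms on $xz$ and 0-terms on $yz$ can be satisfied. So $\varphi$ is a literal on $z$. Its true set depends only on $a$, and its false set depends only on $b$. It is therefore one literal $\alpha$ throughout this block. Likewise $\varphi$ is one literal $\beta$ on $z'$ throughout $X_0\times Y_1$. Outside the two blocks, $\varphi$ is a function of $(a,b)$, and it equals $c$ when $a\in X_c$ or $b\in Y_c$.

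Consider the matrix of $\varphi$ with rows $a\notin X_0\cup X_1$ and columns $b\notin Y_0\cup Y_1$. Since $\varphi$ depends on $z$, the proof of Lemma 6 rules out a crossing on $x,y$. So the rows, viewed as sets, are nested. The matrix is thus $[p(a)\ge q(b)]$ for some $k$ and some $p,q$ with values in $\{1,\dots,k-1\}$. Complete the ladder by putting $p=k$ on $X_1$, $p=0$ on $X_0$, $q=k$ on $Y_0$ and $q=0$ on $Y_1$. □

**Proposition 2.** *The function $\varphi$ is a core.*

*Proof.* By Lemmas 6 and 7, we may assume that neither graph has a vertex common to all its edges. So each is a triangle or has two disjoint edges. By (F3), every edge of $G_0$ meets every edge of $G_1$.

*Case 1: one of the graphs has two disjoint edges.* The other is then contained in a 4-cycle on their endpoints, so it has two disjoint edges too. Thus both graphs lie on the same four features, and each $G_c$ contains a perfect matching $M_c$ that shares no edge with $G_{\bar c}$. Any further edges belong to the third perfect matching.

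If both graphs have a further edge, they have just one and it is the same edge $xy$. They then have the form in Lemma 8 with $z\ne z'$, and the disjointness conditions hold by (F3).

Otherwise, up to negation, $G_0=M_0$ and $\neg\varphi=P(x_1,x_2)\vee Q(x_3,x_4)$. Each 1-term has exactly one half on $x_1$ or $x_2$, and this half implies $\neg P$. Every solution of $\neg P$ extends to a tuple of colour 1, so it satisfies such a half. Hence $\neg P$ is a disjunction of a literal on $x_1$ and a literal on $x_2$. The same holds for $\neg Q$, and $\varphi$ is a square.

*Case 2: both graphs are the triangle on $x,y,z$.* By (F1), $\varphi$ depends only on these features. Write $u\to v$ if some value of $u$ lies in the halves of both a 0-term and a 1-term on $uv$. If some feature has no incoming arrow, Lemma 8 applies with this feature as $z=z'$. Otherwise choose one incoming arrow for each feature. These arrows form a cycle, or two of them have the same tail. We exclude both possibilities. Below, $*$ stands for an arbitrary value.

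Suppose that $x\to y\to z\to x$. Then there are values such that $(a,b_c,*)$, $(*,b,d_c)$ and $(a_c,*,d)$ have colour $c$, for $c=0,1$. The majority of $(a,b_c,d_{\bar c})$, $(a_{\bar c},b,d_c)$ and $(a_c,b_{\bar c},d)$ has colour $c$. But this tuple is the same for both values of $c$.

In the other case we may assume $x\to y$, $x\to z$ and $y\to x$. Then there are values such that $(a,b_c,*)$, $(a',*,d_c)$ and $(a_c,b,*)$ have colour $c$, for $c=0,1$. Take any value $d$ of $z$ and let $c=\varphi(a,b,d)$. The majority of $(a,b,d)$, $(a,b_c,d_c)$ and $(a',b,d_c)$ is $(a,b,d_c)$, which therefore has colour $c$. By (F4), so does $(\mathrm{maj}(a,a',a_{\bar c}),b,d_c)$. But this is the majority of $(a,b_{\bar c},d_c)$, $(a',b,d_{\bar c})$ and $(a_{\bar c},b,d_c)$, all of colour $\bar c$. □

### 3.4 The Dichotomy for Finite-Domain Languages

**Theorem 4.** *If a relation on a finite domain and its complement have a common WNU polymorphism, then the relation is a cascade.*

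*Proof.* By Lemma 2 there is a ternary one, $w$. We prove the claim for the restriction $\varphi$ to any box $B$ whose factors are closed under $w$, by induction on $\sum|B_i|$. A constant function is a linear core. If no value is decisive, $\varphi$ is a core by Lemma 3 and Propositions 1 and 2.

Otherwise some value of $x_i$ forces colour $c$. Then $B_i'=\mathrm{pr}_i\,\varphi^{-1}(\bar c)$ is a non-empty proper subset of $B_i$ closed under $w$. Take "if $x_i\notin B'_i$ then $c$" as the first test, and apply the induction hypothesis with $B_i$ replaced by $B_i'$. □

It remains to say when cascades can be used together. In a square or a ladder, the colour of each tuple is forced by two of its features. This is clear for squares. A ladder is true exactly on the union of
$$p=k\wedge\alpha,\qquad q=0\wedge\beta,\qquad p=k\wedge q=0,\qquad p\ge j\wedge q\le j\quad(0<j<k),\tag{1}$$
and it is false exactly on the union of
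$$q=k\wedge\neg\alpha,\qquad p=0\wedge\neg\beta,\qquad p\le j\wedge q>j\quad(0\le j<k).\tag{2}$$

Let $\mathcal L^{(5)}$ consist of the relations obtained from those of $\mathcal L$ by fixing all but at most five arguments.

**Proposition 3.** *A cascade $R$ is closed under a ternary WNU $w$ iff all relations of $\{R\}^{(5)}$ are.*

*Proof.* Necessity follows from $w(a,a,a)=a$. Conversely, let $t_1,t_2,t_3\in R$ and $t_4=w(t_1,t_2,t_3)\notin R$. Let $t^*$ be one of these four tuples that goes furthest down the cascade. We choose a set $K$ of features and, outside $K$, overwrite all four tuples by the values of $t^*$. The equation $t_4=w(t_1,t_2,t_3)$ survives. It suffices to retain the four colours with $|K|\le5$.

Each tuple still fails every guard that it failed on its way down, since $t^*$ fails those guards too. Suppose that $j$ of the three other tuples stop at a guard. Put the features of these guards in $K$. The remaining $3-j$ tuples reach the core.

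If the core is a square or a ladder, add two forcing features for each of these tuples. Then $|K|\le j+\min(4,2(3-j))\le5$.

If the core is linear, each feature outside $K$ gives a vector in $\mathrm{GF}(2)^{3-j}$, recording on which of these tuples its literal differs from its value on $t^*$. The sum of all these vectors equals the sum of at most $3-j$ of them. Add the corresponding features to $K$. □

Theorems 2 and 4 and Proposition 3 give the following.

**Theorem 5.** *Let $\mathcal L$ be a finite language, closed under complement, over any finite domain. Then wAXpDT($\mathcal L$) is in P if*

1. *every relation of $\mathcal L$ is a cascade, and*
2. *$\mathcal L^{(5)}$ has a ternary WNU polymorphism.*

*Otherwise it is coNP-complete.*

Up to renaming the values of each feature, every cascade is needed.

**Proposition 4.** *Every cascade on a box $B$ with pairwise disjoint factors is the restriction to $B$ of a relation $R$ such that wAXpDT($\{R,\neg R\}$) is in P.*

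*Proof.* Let $D=\bigcup B_i\cup\{\bot\}$, and let $R$ consist of the tuples of $B$ that satisfy the cascade. Let $w$ return $\bot$ unless its three arguments lie in one $B_i$. In that case it returns one of its arguments, chosen as follows, with ties broken by a fixed order.

If some argument satisfies a guard on $x_i$, choose one that satisfies the earliest such guard. Otherwise choose one that realises the minority value of the literal on $x_i$ if the core is linear. For the other cores, choose one that realises the majority value of each literal on $x_i$, or the median of $p$ or $q$. This is possible even when $\alpha,\beta$ share a feature, because the majority of three pairs of bits is one of them.

The operation $w$ is a WNU. Apply it to three tuples of the same colour. If one lies outside $B$, so does the result. Otherwise, if one stops at a guard, the result stops at the earliest guard that stops any of them. If all three reach the core, so does the result, and the colour is preserved by linearity, by the form of a square, or by (1) and (2). Theorem 2 now applies. □

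## 4 Languages Containing All Unary Relations

Classical decision trees may split on any unary condition, and so may the trees in [7, Theorem 8]. For such languages we can dispense with polymorphisms. Throughout this section, $\mathcal L$ is closed under complement and contains all unary relations.

A *pair* is a two-element subset of $D$. A *labelling* declares each pair to be *majority*, *affine*, or *directed* towards one of its elements, its *head*. We use three further notions.

- A function *occurs on* sets $S,S'$ if it is obtained from a relation of $\mathcal L$ by restricting two arguments to $S,S'$ and fixing the rest.
- For a given relation, a tuple $t$ is *sensitive along* a pair $e$ in coordinate $i$ if $t_i\in e$ and switching $t_i$ to the other element of $e$ changes the colour.
- A pair $\{b,b'\}$ *isolates* $a$ in a three-element set $T=\{a,a',a''\}$ if some function occurring on $T,\{b,b'\}$ is true at $(a,b),(a',b'),(a'',b')$ and false at $(a,b')$.

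**Definition 3.** A labelling is *admissible* if it obeys the following rules.

- **(R1)** If $[x=a]\vee[y=b]$ occurs on pairs $e\ni a$ and $e'\ni b$, then $a$ is the head of $e$, or $b$ is the head of $e'$, or both pairs are majority.
- **(R2)** If $[x=a]\oplus[y=b]$ occurs on pairs $e\ni a$ and $e'\ni b$, then both are majority or both are affine.
- **(R3)** For no relation of $\mathcal L$ is a tuple sensitive along majority pairs in three different coordinates.
- **(R4)** In a three-element set containing no directed pair, at most two elements are isolated by majority pairs, and at most one by affine pairs.

A function of two boolean variables that depends on both is a clause, a negated clause or an exclusive or. So (R1) and (R2) imply the following.

**Observation 1.** *If a function depending on both variables occurs on two undirected pairs, then these pairs have the same label. If that label is affine, the function is an exclusive or.*

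**Lemma 9.** *If $\mathcal L$ has a ternary WNU polymorphism $w$, then it has an admissible labelling.*

*Proof.* Since $w$ preserves all unary relations, it acts on each pair as majority, as minority, or by returning one fixed element whenever that element is an argument. Label the pair majority, affine, or directed towards that element, respectively.

For (R1), encode $a$ and $b$ as 1 and suppose that neither is a head. Applying $w$ to $(1,0),(0,1),(0,1)$ shows that $e$ is affine or $e'$ is majority. Symmetrically, $e'$ is affine or $e$ is majority. The tuples $(1,1),(1,0),(0,1)$ show that they are not both affine. So both are majority.

For (R2), $w$ preserves both bijections between the pairs. It therefore acts on them by the same self-dual operation, which is majority or minority.

For (R3), applying $w$ to the three neighbours of such a tuple would return the tuple itself, which has the other colour.

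For (R4), let $\tau$ be the value of $w$ on a fixed enumeration of $T$. Apply $w$ to $(a,b),(a',b'),(a'',b')$, listed in the order of that enumeration. If $\{b,b'\}$ is majority, the function is true at $(\tau,b')$, so $a\ne\tau$. If it is affine, the function is true at $(\tau,b)$. By Observation 1 it is false at $(a',b)$ and $(a'',b)$, so $a=\tau$. □

For the converse, we assume in Sections 4.1 and 4.2 that all relations of $\mathcal L$ are cascades, and we fix an admissible labelling.

### 4.1 Directed Pairs

Put $a\cdot b=b$ if $\{a,b\}$ is directed towards $b$, and $a\cdot b=a$ otherwise.

**Lemma 10.** *Every $R\in\mathcal L$ is closed under this operation.*

*Proof.* Let $\varphi$ be the restriction of a relation of $\mathcal L$ to a box whose factors have at most two elements. We claim that if $\varphi$ depends on a coordinate whose factor is directed, then the head of some factor is decisive.

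The lemma follows from the claim. For $t,t'\in R$, take the box $\prod\{t_i,t_i'\}$. The tuple $t\cdot t'$ is $t$ with every directed coordinate set to its head. Either $\varphi$ ignores these coordinates, or $t\cdot t'$ shares a decisive value with $t$ or $t'$.

We prove the claim by induction on the number of two-element factors. Fix all coordinates on which $\varphi$ does not depend. The claim is trivial if only one remains.

*Suppose that some value $x=a$ is decisive.* We may assume that it forces colour 1 and is not a head. Let $\varphi'$ be the restriction to the other value of $x$. It depends on every remaining coordinate $y$. Whenever switching $y$ to $b$ turns $\varphi'$ from 0 to 1, the clause $[x=a]\vee[y=b]$ occurs. By (R1), either $b$ is a head or both pairs are majority.

In particular, if $x$ is directed then so is every $y$. In all cases, then, $\varphi'$ depends on a directed coordinate. By induction some head is decisive for $\varphi'$, and by the preceding paragraph it forces colour 1. So it is decisive for $\varphi$.

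*Suppose that no value is decisive.* We show that no coordinate is directed. No guard is satisfiable on the box, since the first satisfiable one would give a decisive value. So $\varphi$ is a core. If it is linear, (R2) applies.

In a square, all four literals must be non-constant. In a ladder, the largest values of $p$ and $q$ on the box must both be $k$, and $\alpha$ must be non-constant. Otherwise a value attaining one of these maxima is decisive, or $\varphi=\beta$. Likewise both smallest values are 0 and $\beta$ is non-constant. Up to negation, $\varphi$ is therefore
$$(\ell_1\vee\ell_2)\wedge(\ell_3\vee\ell_4)\qquad\text{or}\qquad(\ell_1\vee\ell_2)\wedge(\ell_2\vee\ell_3)\wedge(\ell_3\vee\ell_4).$$
The literals lie on distinct coordinates, except that $\ell_4\in\{\ell_1,\neg\ell_1\}$ is allowed in the second form. In all cases the following clauses occur:
$$\ell_1\vee\ell_2,\qquad\neg\ell_2\vee\neg\ell_4,\qquad\ell_4\vee\ell_3,\qquad\neg\ell_3\vee\neg\ell_1.$$

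Call a literal *up* if the value satisfying it is a head, and *down* if its negation is up. By (R1), if one literal of an occurring clause is down, the other is up. Suppose that some coordinate is directed. Following the four clauses, either $\ell_1,\ell_4$ are down and $\ell_2,\ell_3$ are up, or the reverse holds.

Neither is possible if $\ell_4=\neg\ell_1$. Otherwise $\neg\ell_2\vee\neg\ell_3$ occurs (set $\ell_1=\ell_4=0$), which excludes the first possibility. The reverse is excluded by $\neg\ell_1\vee\neg\ell_4$ in the first form (set $\ell_2=\ell_3=0$), and by $\ell_2\vee\ell_3$ in the second (set $\ell_1=\ell_4=1$). □

### 4.2 Majority and Affine Pairs

We define a symmetric operation $g$ on the triples whose entries contain no directed pair. Put $g(a,a,a)=a$. Let $g$ act as majority on majority pairs and as minority on affine pairs.

Now let the entries form a three-element set $T$. If an undirected pair $e$ isolates $a$ in $T$, then by Observation 1 both pairs of $T$ containing $a$ have the label of $e$. So majority and affine pairs cannot both isolate elements of $T$. By (R4) we can choose $g(T)\in T$ that is isolated by no majority pair, and that is the element isolated by an affine pair if there is one.

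**Lemma 11.** *Let $t_1,t_2,t_3\in R\in\mathcal L$, and suppose that $t=g(t_1,t_2,t_3)$ is defined in every coordinate. Then $t\in R$.*

*Proof.* Let $\varphi$ be the restriction of $R$ to the smallest box $E$ containing $t_1,t_2,t_3$. All tuples, pairs and sections below are taken within $E$. Every value occurs in a tuple of colour 1.

*Case 1: some tuple is sensitive along an affine pair $\{a,a'\}$, in coordinate $x$.* By Observation 1, this sensitivity survives a change in any other coordinate. So every tuple with $x\in\{a,a'\}$ is sensitive along this pair, and we say that the pair *flips* $\varphi$. The same holds for every affine pair along which some tuple is sensitive.

Both $a$ and $a'$ occur with colour 1, so $\varphi(a,\cdot)$ is not constant. Some tuple $(a,s)$ is thus sensitive along a pair $e$ in another coordinate. By Observation 1, $e$ is affine, so it flips $\varphi$. If $x$ has a third value $a''$, then $(a'',s)$ is sensitive along $\{a,a''\}$ or $\{a',a''\}$. Observation 1, applied with $e$, shows that this pair is affine, so it flips $\varphi$ too. Hence $\varphi=h(x)\oplus\psi$, where $\psi$ does not involve $x$.

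Applying Observation 1 with $e$ or with $\{a,a'\}$, we now see that every pair along which a tuple is sensitive is affine and flips $\varphi$. So $\varphi=\bigoplus_i h_i(x_i)$. If $|E_i|=3$ and $h_i$ is not constant, the element on which $h_i$ differs from the other two is isolated by an affine pair in another coordinate, and $g$ returns it. Thus, in every coordinate, $h_i$ carries $g$ to addition modulo 2. Therefore $\varphi(t)=1\oplus1\oplus1=1$.

*Case 2: tuples are sensitive only along majority pairs.* Call a coordinate *ordered* if $\varphi$ is non-decreasing in it for some total order on its values. The sections in an ordered coordinate are nested.

*Step 1. One of the following holds: (A) at most one coordinate is not ordered; (B) the core is linear and $\varphi$ depends on only two coordinates.*

Let $F\subseteq E$ be the product, possibly empty, of the sets of values that satisfy no guard. Only the values of the core on $F$ matter. Prefixing a guard keeps every ordered coordinate ordered, as the values satisfying it can be moved to the top or the bottom. A square is ordered in all coordinates, and a ladder in all except possibly that of $\alpha$. So (A) holds unless the core is linear and depends, on $F$, on at least two coordinates $y,z$.

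In that case every tuple of $F$ is sensitive in both $y$ and $z$. By (R3) it is sensitive in no other coordinate. So the core depends on $F$ only on $y,z$. If a value of another coordinate satisfied a guard, substituting it would give all tuples of $F$ the same colour, and one of them would be sensitive in that coordinate. Hence (B) holds.

*Step 2. If a section $S$ in coordinate $x$ contains the $x$-entries of two of $t_1,t_2,t_3$, then it contains that of $t$.*

We may assume $S\ne E_x$. If $|E_x|=2$, then $E_x$ is a majority pair and the claim holds. Otherwise $S=E_x\setminus\{a\}$, and it suffices to show that a majority pair isolates $a$.

Start from the assignment to the other coordinates that defines $S$. By Step 1, at most one of them is not ordered. Raise the ordered ones to their top values, one at a time. Then give the exceptional coordinate, if any, its value in a tuple of colour 1 with $x=a$. The final section contains $a$. The section only grows while we raise coordinates, so some single change leads from $S$ to a section containing $a$. The pair used in this change isolates $a$, and it is a majority pair because a tuple is sensitive along it.

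*Step 3. If $\varphi(t)=0$, there are two coordinates such that the projection $P$ of $\varphi^{-1}(1)$ on them omits the projection of $t$, and every section of $P$ is a section of $\varphi$. Under (A), one of the two coordinates is ordered.*

This is immediate under (B). Under (A), let all coordinates other than $z$ be ordered. Starting from $t$, raise these coordinates to their top values for as long as the colour can be kept at 0. Let $u$ be the result, and let $I$ be the set of these coordinates that are not at the top. Then $u$ is sensitive in every coordinate of $I$. Also $I\ne\emptyset$, since the $z$-entry of $t$ occurs with colour 1.

By (R3) we have $|I|\le2$, and if $|I|=2$ then $u$ is not sensitive in $z$. Take the coordinates $I$ if $|I|=2$, and $I\cup\{z\}$ otherwise. By monotonicity, every tuple that agrees with $t$ on them has colour 0. A section of $P$ in an ordered coordinate is a union of nested sections of $\varphi$, so it is one of them. A section of $P$ in $z$ is the section of $\varphi$ with the remaining coordinates at the top.

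*Step 4. We have $\varphi(t)=1$.*

Suppose not, and take $P$ from Step 3. Let $(a_k,b_k)\in P$ be the projection of $t_k$. After renumbering, the projection of $t$ is $(a_1,b_2)\notin P$. By Step 2, $P$ omits $(a_3,b_2)$ and $(a_1,b_3)$. By Step 2 again, it omits $(a_3,b_1)$ and $(a_2,b_3)$. Its matrix is therefore
$$\begin{pmatrix}1&0&0\\ *&1&0\\0&0&1\end{pmatrix}.$$
Neither the rows nor the columns are nested, which excludes (A). No row or column is constant, so under (B) no guard is satisfiable and $\varphi$ is linear. But a linear function has at most two distinct rows. □

### 4.3 A Combinatorial Dichotomy

**Theorem 6.** *Let $\mathcal L$ be a finite language over any finite domain, closed under complement and containing all unary relations. Then wAXpDT($\mathcal L$) is in P if every relation of $\mathcal L$ is a cascade and $\mathcal L$ has an admissible labelling. Otherwise it is coNP-complete.*

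*Proof.* By Theorem 2, it suffices to show that the two conditions hold iff $\mathcal L$ has a ternary WNU polymorphism. Theorem 4 and Lemma 9 give one direction.

For the other, define $w(x_1,x_2,x_3)$ as follows. Perform the update $x_i\leftarrow x_i\cdot x_j$ for the six ordered pairs $i\ne j$ in a fixed order. Repeat this pass once, and then apply $g$.

If the entries contain no directed pair, the passes change nothing. If they do, the first pass leaves at most two distinct values. If these form a directed pair, the second pass leaves only its head. So $g$ is always applicable. On each pair, $w$ is majority, is minority, or returns the head whenever the head is an argument. Hence $w$ is a WNU. It preserves $\mathcal L$ by Lemmas 10 and 11. □

On the boolean domain there is a single pair, and its four labels correspond to the four classes of [7, Theorem 7].

**Example 2.** The hardness of threshold equations in [7, Lemma 11] can be read from the rules. Take the relations $[x\ge a]\oplus[y\ge1]\oplus[z\ge1]$ for $a=1,2$ on $\{0,1,2\}$. By (R2) and (R3), all pairs must be affine. Both 0 and 2 are then isolated by an affine pair, contrary to (R4).

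**Example 3.** The rules do not replace the condition on cascades. Take $R=\{(0,0),(0,1),(1,0),(2,2)\}$ on $\{0,1,2\}$, with its complement and the unary relations. Labelling all pairs majority is admissible, since 1 is never isolated. But $R$ is binary, has no decisive value and has three distinct rows, so it is not a cascade. The problem is coNP-complete.

**Example 4.** Different labels can be mixed. On $\{-1,0,1\}$, take the unary relations together with
$$x\le y,\qquad x+y\le0,\qquad x+y\ge0,\qquad x\ne0\vee y\ne0\vee z\ne0$$
and their complements. This language is preserved by the WNU $\operatorname{sign}(4x+3y+2z)$, so it is tractable. In the corresponding labelling, $\{-1,1\}$ is majority and the other two pairs are directed away from 0.

The language has no semilattice polymorphism, since it defines disequality on $\{-1,1\}$. It has no majority or Mal'tsev polymorphism, since it defines a ternary clause on $\{0,1\}$. So it lies outside the finite-domain classes of [7] for every ordering of the domain.

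## 5 Conclusion

Over every finite domain, a relation that can appear in a tractable language closed under complement is a list of unary tests ending in a linear equation modulo 2, a square or a ladder. Compared with the boolean case, the only new cores are the longer ladders. A set is a weak contrastive explanation exactly when its complement is not a weak AXp [7], so Theorems 5 and 6 also classify the verification of weak contrastive explanations, with NP in place of coNP.

When all unary splits are available, the four rules of Definition 3 decide which cascades can be combined. In general this is decided by the closure test on five features in Theorem 5. We have not reduced that test to rules of the same kind, and we do not know whether five can be lowered.
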